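# The Worst-Case Size of Representative Samples for Learning Path Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bonifati, Ciucanu, and Lemay showed how to learn a path query of size at most $n$ from labeled nodes of a graph database, and suggested moving the learning process to a small representative of the graph. We determine how large such a representative must be in the worst case, allowing it to be any graph with labeled nodes that leaves the same queries of size at most $n$ consistent. For every fixed alphabet of $\sigma\ge2$ letters, the required number $R$ of nodes satisfies

$$\log\log R=(\sigma-1)\,n\log n+O(n).$$

Thus, $\log R$ is as large as the total number of candidate queries, up to a power $1\pm o(1)$. The lower bound holds for a single path with a single negative example. It persists if the representative may misjudge a small constant fraction of the queries, measured under a worst-case prior. For fixed $n$ and a growing alphabet, we find exactly where the double exponential begins: $2^{O(\sigma^2)}$ nodes suffice for queries of size three, whereas size four requires $2^{2^{\Theta(\sigma)}}$ nodes.

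## 1. INTRODUCTION

A user who cannot write a regular expression can often still say which nodes of a graph she wants. Bonifati, Ciucanu, and Lemay [3] turned this observation into a learning framework for path queries. They proved that each query of size at most $n$ is identified by polynomially many labels on a suitable graph. They also described an interactive scenario that asks the user about *informative* nodes, on which the remaining candidate queries disagree. Since real graphs are large, their first direction for future work is to look for informative nodes on a representative sample of the graph.

There is reason to expect large savings. Take a workflow that applies a filter a thousand times and then exports the result, and suppose that the user rejects its first node:

$$\ominus\xrightarrow{\mathit{filter}}\circ\xrightarrow{\mathit{filter}}\cdots\xrightarrow{\mathit{filter}}\circ\xrightarrow{\mathit{export}}\circ$$

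No proper subgraph records that the query $\mathit{filter}^*\cdot\mathit{export}$ has been ruled out. However, a workflow with a single filter rules out exactly the same queries of size two. More generally, if we may rewrite the graph, then it can always be replaced by one whose size depends only on $n$ and the alphabet.

We ask how far this idea can go. The proposal in [3] is informal, and we formalize it by calling a graph with labeled nodes a *representative* if it leaves the same candidate queries as the original. It need not be a subgraph or a quotient, and it may take unlimited time to compute. Let $R(n,\sigma)$ be the number of nodes needed in the worst case, for queries of size at most $n$ over $\sigma$ letters. Our contributions are the following:

- We prove that $\log\log R(n,\sigma)=(\sigma-1)n\log n+O(n)$ for every fixed $\sigma\ge2$ (Corollary 4.5). At this scale, nothing improves on running all candidate queries in parallel and cutting out loops.
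- We show that a small constant error does not help. For fixed $\sigma$, the same lower bound holds for representatives that misjudge a set of queries of probability less than some $\delta>0$, under a prior that we construct (Theorem 4.4).
- We exhibit a threshold in the query size: $R(3,\sigma)\le2^{O(\sigma^2)}$, while $R(4,\sigma)=2^{2^{\Theta(\sigma)}}$ (Theorems 3.5 and 3.6).
- As a by-product, we determine to the same precision as in the first item the worst-case length of a shortest word accepted by arbitrarily many $n$-state DFAs over a fixed alphabet (Corollary 4.5).

These lower bounds do not come from counting. If there are $M$ queries, then there are only $2^M$ sets of candidates, and there are more graphs than that on $O(\sqrt M)$ nodes.

**Organization.** Section 2 fixes the notation. Section 3 defines representatives, gives the upper bound, and proves the threshold. Section 4 proves the matching lower bound, and Section 5 lists open questions.

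### Related work

The sampling methods of Leskovec and Faloutsos [9], to which [3] refers, preserve statistics of a graph. Path indexes [11] and query-preserving compression [6] preserve query answers by merging equivalent nodes. Our representatives may be arbitrary graphs, and they only have to preserve the consistency of small queries.

The closest technical subject is the intersection of DFAs. Ang and Shallit [2] show that the product bound on the shortest common word is tight for two automata. Kozen [8] uses many automata to check a computation. Combining his method with Stockmeyer's numbering of tape cells [13] gives families of $n$-state DFAs whose shortest common word has length $2^{2^{\Omega(n)}}$. We regard that bound as folklore. Gap versions of the intersection problem were studied by Condon, Feigenbaum, Lund, and Shor [4], with hardness of approximation as the goal. To our knowledge, the optimal top exponent, its persistence under constant error, and the threshold at size four are new.

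We borrow several tools. Comparing configurations by fingerprints is due to Lipton [10], and our counter follows the memory checkers of Blum et al. [14]. Its fingerprint is a variant of the powering construction of Alon et al. [1]. Section 3.3 uses the classical ruler sequence, as does Ryzhikov [12] for mortal words. The fact that an $n$-state DFA can store about $(\sigma-1)n\log n$ bits underlies known counting and VC-dimension results [5, 7]. Our additional difficulty is that the automaton must consult this information again and again while remembering a bit. We achieve this with a constant number of extra states.

## 2. GRAPHS, QUERIES, AND SAMPLES

We recall the setting of [3].

**Words and graphs.** The alphabet $\Sigma$ has $\sigma\ge2$ letters. We write $[m]=\{1,\dots,m\}$ and take logarithms in base 2. A *graph* $G$ is finite and directed, with edges labeled by letters, and $|G|$ is its number of nodes. The set $\mathit{paths}_G(\nu)$ consists of the words spelled by walks from the node $\nu$. By $G_w$ we denote the directed path with $|w|+1$ nodes that spells $w$.

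**Path queries.** A *query* is a nonempty regular language. It *matches* a word if it contains a prefix of that word, and it *selects* $\nu$ if it matches a word of $\mathit{paths}_G(\nu)$. Deleting the words that have a proper prefix in the query changes neither notion, so we identify each query with this prefix-free version. Its *size* is the number of states of its minimal DFA, not counting a dead state. This DFA has a single final state, with no outgoing transitions. Any DFA with $n$ states and a nonempty language defines a query of size at most $n$.

Let $\mathrm{PQ}^{\le n}$ be the set of queries of size at most $n$, and let $M=M(n,\sigma)$ be its cardinality. A query of size $j\ge2$ has $(j-2)!$ distinct transition tables once the names of its initial and final states are fixed. Hence

$$M\le1+\sum_{j=2}^n\frac{(j+1)^{\sigma(j-1)}}{(j-2)!}.\tag{1}$$

This is at most $n^{(\sigma-1)n}2^{O(n)}$ for fixed $\sigma$, and at most $2^{O(\sigma)}$ for fixed $n$.

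**Samples.** A *sample* $S$ labels some nodes of $G$ as positive or negative *examples*, and we call $(G,S)$ an *instance*. A query is *consistent* with it if it selects every positive example and no negative one. We write $\mathcal C_n(G,S)$ for the set of consistent queries in $\mathrm{PQ}^{\le n}$. A node of any graph is *certainly positive* if all these queries select it, and *certainly negative* if none does. The other nodes are *informative*. These are the notions of [3, Section 4.2], restricted to the class $\mathrm{PQ}^{\le n}$ of [3, Theorem 3.5].

## 3. REPRESENTING A SAMPLE

We first define representatives and reduce lower bounds to a question about words (Section 3.1). We then give a general construction (Section 3.2) and study the smallest query sizes (Section 3.3).

### 3.1 Framework

**Definition 3.1** *An instance $(H,T)$ is an $n$-representative of $(G,S)$ if $\mathcal C_n(H,T)=\mathcal C_n(G,S)$. Given a probability distribution $\mu$ on $\mathrm{PQ}^{\le n}$, called a prior, the error of $(H,T)$ is the probability of the symmetric difference of these two sets.*

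We let $R(n,\sigma)$ be the least number such that every instance has an $n$-representative with at most that many nodes. The definition asks for exactly what is needed to prune uninformative nodes correctly.

**Lemma 3.2** *The instance $(H,T)$ is an $n$-representative of $(G,S)$ iff the two instances have the same certainly positive and the same certainly negative nodes in the disjoint union of $G$ and $H$.*

PROOF. The *only if* part is immediate. For the *if* part, every label of $S$ is certain under $(G,S)$, and hence under $(H,T)$. This says that $\mathcal C_n(H,T)\subseteq\mathcal C_n(G,S)$. The other inclusion is symmetric. □

Both of our lower bounds use the sample $S_w$ that labels the first node of $G_w$ negatively and labels nothing else.

**Lemma 3.3** *Let $Z\in\mathrm{PQ}^{\le n}$ have size $\kappa$, and let $z,w$ be distinct words of $Z$ with $\{z\}\in\mathrm{PQ}^{\le n}$. Let $\mathcal F$ be a distribution on $\mathrm{PQ}^{\le n}$, and let $0<\gamma\le1$ and $L$ be such that:*

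1. *no query in the support of $\mathcal F$ matches $w$;*
2. *each word of $Z$ shorter than $L$ is matched with probability at least $\gamma$ by a query drawn from $\mathcal F$.*

*Then there is a prior under which every instance with error less than $\gamma/3$ with respect to $(G_w,S_w)$ has at least $L/(\kappa-1)$ nodes.*

PROOF. The prior gives weight $1/3$ to each of $Z$, $\{z\}$, and the distribution $\mathcal F$. The query $Z$ is inconsistent with $S_w$. The queries of $\mathcal F$ are consistent with it, and so is $\{z\}$ because $Z$ is prefix-free.

Let $(H,T)$ have error less than $\gamma/3$. Then $\{z\}$ is consistent with $T$ and $Z$ is not. All positive examples of $T$ are selected by $\{z\}$, and hence by $Z$. Therefore $Z$ selects a negative example $\nu$ of $T$.

Take a shortest word $u\in Z\cap\mathit{paths}_H(\nu)$ and a walk that spells it. At positions $0,\dots,|u|-1$, the pairs formed by the current node and the current state of $Z$ are distinct, and their states are not final. Thus $|u|\le(\kappa-1)|H|$. If $|u|<L$, then a query from $\mathcal F$ selects $\nu$ with probability at least $\gamma$, and the error is at least $\gamma/3$. Hence $|u|\ge L$. □

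### 3.2 Constructing a representative

Two words are *$n$-equivalent* if the same queries of $\mathrm{PQ}^{\le n}$ match them. Let $D=D(n,\sigma)$ be the least number such that every word has an $n$-equivalent word of length at most $D$.

**Lemma 3.4** *We have $D<(n+1)^M$ and $R(n,\sigma)\le M(1+MD)$.*

PROOF. For each query, a complete DFA with at most $n+1$ states accepts the words that it matches. Cutting the cycles from a run in the product of these DFAs proves the first bound.

For the second, keep for each inconsistent query one example that refutes it. This leaves at most $M$ examples and does not change $\mathcal C_n$. For each kept example $\nu$ and each query that selects it, choose a matched word in $\mathit{paths}_G(\nu)$, and replace it by an $n$-equivalent word of length at most $D$. Attach the words obtained for $\nu$ as separate paths to a new root, which receives the label of $\nu$. A query of $\mathrm{PQ}^{\le n}$ selects this root iff it matches one of the chosen words, and this happens iff it selects $\nu$. □

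### 3.3 A threshold between sizes three and four

For fixed $n$, Lemma 3.4 gives a bound doubly exponential in $\sigma$. One exponential can be removed for size three, which includes the query $(a\cdot b)^*\cdot c$ used throughout [3].

**Theorem 3.5** $R(3,\sigma)\le2^{O(\sigma^2)}$.

PROOF. The query $\{\varepsilon\}$ matches every word and can be ignored. Every other query of size at most three has one or two non-final states. Call a pair of a non-final state and a letter *terminal* if its transition is undefined or enters the final state. The *shadow* of the query is the complete automaton on the non-final states in which every terminal pair becomes a loop. Whether the query matches a word is determined by the first terminal pair, if any, that its shadow uses.

In a shadow, each letter acts as a constant map, the identity, or a swap. Its state after a word $u$ is thus determined by the last constant letter of $u$ and the parity of the number of swaps after it. If there is no constant letter, the parity of the number of swaps in $u$ suffices. The following data therefore determine the states of all shadows:

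- the letters occurring in $u$, in the order of their last occurrences;
- the parities of all letter counts in $u$, and in the suffix after each last occurrence.

Consequently, the product of all shadows has $\Pi\le2^{O(\sigma^2)}$ reachable states.

Consider the run of a word in this product, and mark each transition when it is used for the first time. There are at most $\sigma\Pi$ marks. The first terminal pair of any shadow is used at a marked position, so the sequence of marked transitions determines the word up to 3-equivalence. Delete everything after the last mark, and cut the cycles from each stretch between consecutive marks. This preserves the sequence of first uses and leaves at most $\sigma\Pi^2$ letters. Hence $D(3,\sigma)\le\sigma\Pi^2$, and we conclude by (1) and Lemma 3.4. □

With one more state, there are very long paths on which we cannot even save two nodes.

**Theorem 3.6** *Let $\ell\ge1$, $\sigma\ge4\ell+3$, and $1\le K\le2^\ell$. There is a word $w$ of length $(2\ell+2)(2^K-1)+1$ such that every 4-representative of $(G_w,S_w)$ has at least $|G_w|-1$ nodes. Consequently, $R(n,\sigma)=2^{2^{\Theta(\sigma)}}$ for every fixed $n\ge4$.*

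PROOF. We use letters $s_0,s_1,z$ and letters $d(\beta,e,j)$ for $\beta,j\in\{0,1\}$ and $e\in[\ell]$. A number $0\le x<2^\ell$ with bits $x[1],\dots,x[\ell]$, most significant first, is written twice in the *block*

$$B(x)=s_0\,d(0,1,x[1])\cdots d(0,\ell,x[\ell])\;s_1\,d(1,1,x[1])\cdots d(1,\ell,x[\ell]).$$

Let $Z=(\Sigma\setminus\{z\})^*z$, which has size two. Consider the following queries, all of size at most three:

- $c$, for every letter $c\ne s_0$;
- $\Sigma^*cc'$, for every two-letter word $cc'$ that occurs in no word $B(x)B(x')z$;
- $\Sigma^*\,d(0,e,j)\,(\Sigma\setminus\{s_0\})^*\,d(1,e,1-j)$, for all $e$ and $j$.

The first two kinds enforce the order of the letters, and the third makes the two halves of each block agree. Thus, the words of $Z$ matched by none of them are exactly the words $B(x_1)\cdots B(x_t)z$ with $t\ge1$.

For each $0\le y<K$, we add a query $q_y$ with the states *closed* (initial), *open*, *scan*, and *final*. All transitions of its non-final states are loops, except those below.

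| Letter | Transitions |
|---|---|
| $s_0$ | closed → scan, and scan → open |
| $s_1$ | open → scan |
| $d(0,e,j)$ | scan → closed if $j<y[e]$, and scan → final if $j>y[e]$ |
| $d(1,e,j)$ | scan → open if $j<y[e]$, and scan → closed if $j>y[e]$ |
| $z$ | closed → final |

At the end of a block, *scan* behaves like *open*, and we call both open. If $q_y$ is closed, then $B(x)$ leaves it closed when $x<y$, opens it when $x=y$, and sends it to the final state when $x>y$. If $q_y$ is open, then $B(x)$ closes it when $x>y$ and leaves it open otherwise.

Put $x_{t+1}=\infty$. It follows that $q_y$ does not match $B(x_1)\cdots B(x_t)z$ iff every entry greater than $y$ is preceded by an entry equal to $y$, with no entry greater than $y$ in between. Suppose that this holds for all $y<K$, and let $c_y$ count the entries that are at least $y$. Then $c_y\ge2c_{y+1}$ for $y<K$, and $c_K\ge1$. Hence $t+1=c_0\ge2^K$.

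Equality is attained by the ruler sequence $\rho_K$, where $\rho_0$ is empty and $\rho_{y+1}=\rho_y,y,\rho_y$. Indeed, the entries greater than $y$ cut $\rho_K$ into copies of $\rho_{y+1}$, each of which contains $y$.

Let $w$ be the word obtained from $\rho_K$. Apply Lemma 3.3 with $\kappa=2$, $L=|w|$, the uniform distribution on the queries listed above and the $q_y$, and $\gamma$ the inverse of their number. This gives the bound $|w|=|G_w|-1$.

For the last claim, take $\ell=\lfloor(\sigma-3)/4\rfloor$ and $K=2^\ell$, and note that an $n$-representative is also a 4-representative. The upper bound follows from (1) and Lemma 3.4. □

For instance, 27 letters yield such paths with $14(2^K-1)+2$ nodes for every $1\le K\le64$.

## 4. THE OPTIMAL LOWER BOUND

We now fix $\sigma\ge2$ and two distinct letters $a,b$, and let $n$ grow. All constants may depend on $\sigma$. We spread a counter over many one-bit cells, so that a constant fraction of them notice any counting error (Section 4.1). We implement each cell by a query that uses almost all its states to store its own name (Section 4.2). Further queries force a word to operate the cells correctly (Section 4.3), and the lower bound follows (Section 4.4).

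We use the following fact twice.

(∗) *A nonzero form over $\mathbb F_2$ that is linear in each of $k$ independent uniformly random vectors equals 1 with probability at least $2^{-k}$.*

To see this, fix the vectors one at a time. Each time, the form stays nonzero with probability at least $1/2$.

### 4.1 A counter that exposes errors

Let $m$ be a large integer, which will be $n-O(1)$. A *table* is a function $\tau:[m]\times(\Sigma\setminus\{a\})\to[m]$. Let $\lambda$ be the largest integer with $2^{(\lambda+1)^2}\le m^{(\sigma-1)m}$, and let $K=2^{\lambda^2-1}$. Then

$$\log K=(\sigma-1)m\log m-O(\sqrt{m\log m}).\tag{2}$$

Using a polynomial basis, identify the field $\mathbb F$ of order $2^{\lambda^2}$, as a vector space, with the $\lambda\times\lambda$ matrices over $\mathbb F_2$. A *seed* is a triple $s=(\alpha,y,y')\in\mathbb F\times\mathbb F_2^\lambda\times\mathbb F_2^\lambda$. For $0\le x<K$ and $v\in\mathbb F_2^K$, define

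$$g_{s,x}=y^{\mathsf T}(\alpha^x)\,y',\qquad g_s(v)=\sum_xv_x\,g_{s,x}=y^{\mathsf T}\Big(\sum_xv_x\alpha^x\Big)y',$$

where powers are taken in $\mathbb F$. If $v\ne0$, the inner sum vanishes for fewer than $K=|\mathbb F|/2$ values of $\alpha$. By (∗), we then have $g_s(v)=1$ for at least $1/8$ of the seeds. We identify numbers below $2^K$ with their vectors of bits.

A *cell* is a pair $(\pi,s)$ of a bit $\pi$ and a seed. There are $2^{(\lambda+1)^2}$ cells, so conversion from base 2 to base $m$ assigns distinct tables to them. Each cell stores a bit, initially 0. There are two *commands*: to *flip* the bit of a given cell, and to *check* a given cell. A cell *complains* if it is checked while its bit is 1.

The following nondeterministic program issues commands. In round $r=0,1,\dots$, with $\pi=r\bmod2$, it does the following.

1. It guesses a number $v<2^K$ one bit at a time, least significant first, and computes the bits of $v'=(v+1)\bmod2^K$ along the way. At position $x$, for every seed $s$ with $g_{s,x}=1$, it flips $(\pi,s)$ if $v_x=1$ and flips $(1-\pi,s)$ if $v'_x=1$.
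2. It checks $(\pi,s)$ for every seed $s$.
3. It halts if $v=2^K-1$.

The program never stores $r$, $v$, or $v'$. It needs only $\pi$, $x$, $s$, the current bits, a carry, and room for field arithmetic. It therefore runs in space polynomial in $m$, and each round takes $2^{m^{O(1)}}$ steps. Its *honest run* guesses $v=r$ in every round.

**Lemma 4.1** *The honest run halts after $2^K$ rounds, and no cell complains. In every other halting run, at least $1/16$ of the cells complain.*

PROOF. Suppose that round $r$ starts with $g_s(r)$ in cell $(\pi,s)$ and 0 in cell $(1-\pi,s)$, for every $s$. This is true for $r=0$. When cell $(\pi,s)$ is checked, it holds $g_s(r\oplus v)$, where $\oplus$ is bitwise addition. If $v=r$, nobody complains, and either the program halts or the supposition holds for the next round. In the first round with $v\ne r$, the cell $(\pi,s)$ complains for at least $1/8$ of the seeds. □

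### 4.2 Implementing a cell by a query

A cell must compare its table with one spelled in the input, without losing its bit. Keeping a copy of the table for each value of the bit would take $2m$ states and halve the top exponent. Instead, the input asks every question twice, once for each value of the bit. The automaton takes part only in the question meant for its own value. It forgets the bit while consulting the table, and the end of the question restores it.

**Items and probes.** We use a constant number of *signals*, which are distinct words of the form $b^i$ with $i\ge2$. Let $t$ be the length of the longest. They include $\mathsf{call}_0$, $\mathsf{call}_1$, $\mathsf{ret}_0$, $\mathsf{ret}_1$, $\mathsf{flip}$, and $\mathsf{check}$. The others, listed in Section 4.3, are *neutral*.

An *item* is a word $\langle\eta,i\rangle=\eta a^i$, where $i\ge1$ is its *number* and $\eta$ is a signal or a single letter other than $a$. It is neutral if $\eta$ is a neutral signal. We abbreviate $\langle\eta,1\rangle$ to $\langle\eta\rangle$. A concatenation of items has a unique decomposition, given by its maximal runs of $a$. A *probe* is a word

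$$\langle\mathsf{call}_\beta,i_1\rangle\,\langle c,i_2\rangle\,\langle b,i_3\rangle\,\langle\mathsf{ret}_\beta\rangle,\qquad\beta\in\{0,1\},\quad c\in\Sigma\setminus\{a\}.$$

To *spell* a command for the cell with table $\tau'$, we go through all $i\in[m]$, $c\ne a$, and $\beta\in\{0,1\}$ in a fixed order, and write the probe with

$$(i_1,i_2,i_3)=(m+1-i,\ \tau'(i,c),\ m+1).$$

We then write $\langle\mathsf{flip}\rangle$ or $\langle\mathsf{check}\rangle$.

**Lemma 4.2** *Every cell has a query of size at most $m+6t+8$ with the following property. Let $u$ spell a sequence of commands, with arbitrary neutral items inserted between items but not inside probes. Then the query matches $u$ iff the cell complains.*

PROOF. Let $\tau$ be the table of the cell. The automaton has *chain states* $0,\dots,m$, a final state, and six *control states*: $\mathit{on}_0$ (initial), $\mathit{on}_1$, $\mathit{off}_0$, $\mathit{off}_1$, $\mathit{yes}$, and $\mathit{no}$.

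Each control state is paired with a counter in $\{0,\dots,t\}$. The counter starts at 0, counts consecutive letters $b$ up to $t$, and is reset by every other letter. This gives $m+6t+8$ states in all. The counter lets a control state recognize a signal on reading the first $a$ after it. At that moment it moves as follows, for $\beta\in\{0,1\}$. In all other cases the control state is unchanged.

| Signal | Moves |
|---|---|
| $\mathsf{call}_\beta$ | $\mathit{on}_\beta\to m$ |
| $\mathsf{ret}_\beta$ | $\mathit{yes}\to\mathit{on}_\beta$, and $\mathit{no}\to\mathit{off}_\beta$ |
| $\mathsf{flip}$ | $\mathit{on}_\beta\to\mathit{on}_{1-\beta}$, and $\mathit{off}_\beta\to\mathit{on}_\beta$ |
| $\mathsf{check}$ | $\mathit{on}_1\to$ final, and $\mathit{off}_\beta\to\mathit{on}_\beta$ |

A chain state $i\in[m]$ moves to $i-1$ on $a$, and to $\tau(i,c)$ on $c\ne a$. The chain state 0 moves to $\mathit{no}$ on $a$, and to $\mathit{yes}$ on every other letter.

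Consider a probe with parameters $\beta,c$ and numbers $(m+1-i,j,m+1)$, where $i,j\in[m]$. It fixes $\mathit{on}_{1-\beta}$, $\mathit{off}_0$, and $\mathit{off}_1$. From $\mathit{on}_\beta$, its first item leads to the chain state $i$, and the letter $c$ then leads to $j'=\tau(i,c)$. There are three cases.

- If $j=j'$, then $a^j$ leads to 0, and $ba^{m+1}$ leads to $\mathit{yes}$.
- If $j>j'$, then $a^j$ leads to $\mathit{no}$, which $ba^{m+1}$ fixes.
- If $j<j'$, then $a^jb$ leads to a chain state in $[m]$, and $a^{m+1}$ leads to $\mathit{no}$.

After the last item of the probe, the state is thus $\mathit{on}_\beta$ if $\tau(i,c)=j$, and $\mathit{off}_\beta$ otherwise.

Hence the probes of a command for $\tau'$ take $\mathit{on}_\beta$ to itself if $\tau'=\tau$, and to $\mathit{off}_\beta$ if $\tau'\ne\tau$. The closing item executes the command in the first case and returns to $\mathit{on}_\beta$ in the second. Neutral items have no effect. By induction, the state between commands is $\mathit{on}_\beta$, where $\beta$ is the bit of the cell, until the first complaint leads to the final state. □

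### 4.3 Enforcing the program

Fix a one-tape nondeterministic Turing machine that runs the program of Section 4.1 on the input $m$, written in binary. Its only nondeterministic choices are the guessed bits, and it uses at most $m^d$ tape squares for a constant integer $d\ge1$.

At each step, the machine outputs one of the symbols $\mathsf{idle}$, $\mathsf{tick}_1$, $\mathsf{tick}_2$, $\mathsf{tick}_3$, $\mathsf{flip}$, $\mathsf{check}$, or a pair $(\beta,c)$. These outputs describe the spelling of its commands. To *announce* a probe, it outputs $\mathsf{tick}_e$ exactly $i_e$ times for $e=1,2,3$, and then $(\beta,c)$. It outputs $\mathsf{flip}$ or $\mathsf{check}$ to close a command, and $\mathsf{idle}$ at all other steps. Its configurations are words over a finite alphabet $\Theta$, with the state attached to the scanned symbol.

Let $h=3d+1$. The neutral signals are $\mathsf{idle}$, the three ticks, one signal for each pair in $\Theta^2$, the signals $\mathsf{pos}_1,\dots,\mathsf{pos}_h$, and $\mathsf{stop}$. We make $\mathsf{stop}$ the longest signal, so that $\mathsf{stop}=b^t$. The machine and the signals depend only on $\sigma$, and we can now set

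$$m=n-6t-8.$$

For large $n$, the prime number theorem provides distinct primes $p_1,\dots,p_h$ between $n^{1/3}/2$ and $n^{1/3}$. Their product $P$ exceeds $m^d+1$. We pad all configurations to length $P$.

**Transcripts.** A step from a configuration $C$ to a configuration $C'$ is written as $P$ *records* followed by its output. The $j$-th record is

$$\langle(C_j,C'_j)\rangle\,\langle\mathsf{pos}_1,j_1\rangle\cdots\langle\mathsf{pos}_h,j_h\rangle,\qquad j_k\in[p_k],\quad j_k\equiv j\pmod{p_k}.$$

An output $(\beta,c)$ is written as the announced probe, and any other output $o$ as $\langle o\rangle$. The *transcript* of a halting run lists its steps and ends with $z=\langle\mathsf{stop}\rangle$.

Let $Z$ be the set of words in which $z$ occurs exactly once, as a suffix. This is a prefix-free query of constant size, and it contains $z$ and every transcript. Let $w$ be the transcript of the honest run.

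**Lemma 4.3** *There is a constant $\gamma>0$ such that, for all large $n$, some distribution $\mathcal F$ on $\mathrm{PQ}^{\le n}$ satisfies conditions 1 and 2 of Lemma 3.3 with $L=2^K$.*

PROOF. We define tests on a word $u\in Z$, turn them into queries, and then verify the two conditions.

*The tests.* Tests T3–T6 only need to behave as described on words that pass T1.

- **T1.** The word is a nonempty sequence of steps followed by $z$. Each step is a nonempty sequence of records followed by an output item or a probe. The numbers in the $\mathsf{pos}$ items and the three numbers of a probe are unrestricted. Within each step, the pairs from $\Theta^2$ spell two configurations related by a move of the machine with that output. The first configuration of the first step is the initial one on input $m$, padded with blanks. The second configuration of the last step is halting.
- **T2.** The word has no factor $a^{m+2}$.
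- **T3**, one test for each $k\in[h]$. The number of each $\mathsf{pos}_k$ item is congruent modulo $p_k$ to the index of its record within the step.
- **T4.** A record is the last of its step iff, for every $k$, the number of its $\mathsf{pos}_k$ item is divisible by $p_k$.
- **T5**, one test for each $k\in[h]$ and $e\in[3]$. The number $i_e$ of each probe is congruent modulo $p_k$ to the count of $\mathsf{tick}_e$ items since the previous probe, or since the start if there is none.
- **T6**, a random test. Choose uniformly and independently functions $f:\Theta\to\mathbb F_2$ and $f_k:\mathbb Z_{p_k}\to\mathbb F_2$ for $k\in[h]$. The *fingerprint* of either configuration of a step is the sum of $f(\theta)\prod_kf_k(j_k)$ over the records of the step. Here $\theta$ is the symbol of that configuration in the record, and $j_k$ is the number of its $\mathsf{pos}_k$ item modulo $p_k$. The test requires the second fingerprint of each step to equal the first fingerprint of the next.

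*The queries.* Items can be parsed with constant memory, and the moves of a Turing machine are local. Hence T1 needs $O(\log m)$ states, the logarithm being due to the input. Tests T3 and T5 hold two residues and a constant amount of other information, so they need $O(n^{2/3})$ states. Tests T4 and T6 hold one residue at a time and a constant number of bits, so they need $O(n^{1/3})$ states.

For T2 we take the query $\Sigma^*a^{m+2}$, of size $m+3\le n$. For each other test we take the query consisting of $z$ and the words of $Z$ that fail it. Its size is $O(n^{2/3})$, which is at most $n$ for large $n$. The cell queries of Lemma 4.2 have size at most $n$ by the choice of $m$.

The distribution $\mathcal F$ chooses uniformly among $4h+5$ options: one of the $4h+3$ tests T1–T5, a random test T6, or the query of a uniformly random cell. Put

$$\gamma=\frac{2^{-h-1}}{4h+5}.$$

*Condition 1.* The word $w$ passes all tests, differs from $z$, and has no proper prefix in $Z$. Thus no test query matches it. By Lemmas 4.1 and 4.2, no cell query does either.

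*Condition 2.* Let $u\in Z$ with $|u|<2^K$. If $u$ fails one of T1–T5, we are done. Otherwise, T3, T4, and the Chinese remainder theorem imply that every step has exactly $P$ records. The $j$-th record carries the residues of $j$, and these residue vectors are distinct within a step.

Suppose that the second configuration of some step differs from the first configuration of the next, say at position $j$. The difference of their fingerprints is a form that is linear in each of $f,f_1,\dots,f_h$. It is nonzero, since position $j$ contributes two distinct monomials that no other position contributes. By (∗), the word fails T6 with probability at least $2^{-h-1}$, and we are done.

In the remaining case, the steps form a halting run of the machine on input $m$. The announced numbers of each probe lie in $[m+1]$. By T2, so do the numbers actually written. By T5, they agree modulo $P>m+1$, so they are equal. Therefore $u$ spells the commands of this run, with neutral items inserted outside the probes.

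Since $|u|<2^K$, the run is not the honest one. By Lemmas 4.1 and 4.2, a random cell query matches $u$ with probability at least $1/16\ge2^{-h-1}$. □

### 4.4 Main results

**Theorem 4.4** *For every fixed $\sigma\ge2$ there is $\delta>0$ such that the following holds for all large $n$. There are a path $G$ with $N$ nodes, a sample $S$ consisting of one negative example, and a prior on $\mathrm{PQ}^{\le n}$ such that*

$$\log\log N=(\sigma-1)n\log n+O(\sqrt{n\log n}),$$

*and every instance with error less than $\delta$ with respect to $(G,S)$ has at least $N^{1-o(1)}$ nodes.*

PROOF. Take $(G_w,S_w)$ for the honest transcript $w$, and let $\delta=\gamma/3$. By Lemmas 3.3 and 4.3, every instance with error less than $\delta$ has $\Omega(2^K)$ nodes, because $Z$ has constant size.

The honest run has $2^K$ rounds of $2^{n^{O(1)}}$ steps each, and each step is written with $n^{O(1)}$ letters. Hence $K\le\log N\le K+n^{O(1)}=(1+o(1))K$. Both claims now follow from (2) and $m=n-O(1)$. □

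Let $I(n,\sigma)$ be the greatest length of a shortest word in a nonempty intersection of any number of languages, each accepted by a complete DFA with at most $n$ states over $\sigma$ letters.

**Corollary 4.5** *For every fixed $\sigma\ge2$, both $\log\log R(n,\sigma)$ and $\log\log I(n,\sigma)$ equal $(\sigma-1)n\log n+O(n)$. Moreover, $\log R(n,\sigma)=M^{1+o(1)}$.*

PROOF. An $n$-representative has error 0, so Theorem 4.4 bounds $R$ from below. Lemma 3.4 gives $\log R=O(M\log n)$. Together with (1), these bounds determine both $\log\log R$ and $\log M$ up to $O(n)$, which proves the claims about $R$.

For $I$, intersect $Z$ with the sets of words not matched by $q$, for all $q$ in the support of $\mathcal F$. Each of these languages has a complete DFA with at most $n+1$ states. By Lemma 4.3, the intersection contains $w$ and no word shorter than $2^K$. Thus $I(n+1,\sigma)\ge2^K$.

Conversely, complete DFAs with at most $n$ states accept at most

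$$M'=\sum_{j=1}^n\frac{2^jj^{\sigma j}}{(j-1)!}\le n^{(\sigma-1)n}2^{O(n)}$$

languages, and the product construction gives $I(n,\sigma)<n^{M'}$. □

Three remarks clarify the scope of these results.

First, the queries are tiny compared with the graph. In Theorem 4.4, their size is
$$n=(1+o(1))\,\frac{\log\log N}{(\sigma-1)\log\log\log N}.$$

Second, there is no conflict with the small characteristic samples of [3]. Those are built for a known goal query. A representative has to keep all remaining candidates, which is the situation in the middle of an interactive session.

Third, the bounds concern summaries that are themselves graphs with labeled nodes, as the learning algorithm of [3] requires. A summary in another format can simply list $\mathcal C_n(G,S)$ in $M$ bits. The graph and the prior are also chosen adversarially, and the constant $\delta$ is small.

## 5. CONCLUSIONS AND FUTURE WORK

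For path queries of bounded size, every instance has a representative whose size does not depend on the database. We have shown that, over a fixed alphabet, the direct product construction has the optimal top exponent in the worst case, even when a small constant error is allowed. Over growing alphabets, the double exponential appears exactly at query size four.

Several questions remain. We do not know how large the error in Theorem 4.4 can be made, or what happens under the uniform prior. The $O(n)$ term in Corollary 4.5 is also open. Finally, Theorem 3.5 suggests looking for other classes of queries whose representatives are only singly exponential.
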